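# BENIGN MISFITTING FROM THE NORMAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In spiked Gaussian regression there is a window of sample sizes in which the training span contains accurate predictors, yet all of them fit the training data far worse than the zero predictor. We give a short proof of this result, the main theorem of *Benign Misfitting Beyond One Spike*, with the same hypotheses, leading constants, and uniformity over targets. The normal equations give the training residual of the best span predictor exactly. Both of its losses then follow from one matrix converging to the identity. We also shorten that paper's characterization of one-pass stochastic gradient descent (SGD). A single potential yields both necessary conditions and a stronger risk floor. All proofs are self-contained.

## 1 WHY THE TRAINING LOSS CAN BE COMPUTED DIRECTLY

How badly does the most accurate predictor in the training span fit its own training data? Ranade & Sahai (2026) answered this for one spike and a deterministic training design. In a window of sample sizes, its test risk vanishes while its training loss diverges. They called this *benign misfitting*. Anonymous (2027), cited below as BM, proved the corresponding theorem for Gaussian training data with unequal spikes.

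BM reach the sharp training loss indirectly. They minimize test risk in two stages and derive relative bounds on a response matrix. They bound training loss from below by a target-dependent converse, applied at a data-dependent risk level. A separate argument gives the matching upper bound.

One observation replaces these steps. At the optimum, the nuisance contribution to the training predictions lies in the column space of the signal matrix. The training residual is therefore that matrix applied to an explicit vector, and its length can be read off. Section 2 proves BM's Theorem 1 this way.

Section 3 is independent of that proof and simplifies BM's Theorem 3 on SGD. We do not revisit their reflection theorem, which neither result uses. Appendix A proves the one standard concentration fact we need, and Appendix B credits the ideas taken from earlier work.

## 2 ONE LINEAR SYSTEM GIVES BOTH LOSSES

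Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_p)$ with $\gamma_1\ge\dots\ge\gamma_p>1$, and let $\beta\in\mathbb R^p$ be a unit target. Training and test pairs are independent copies of

$$x=(\Gamma^{1/2}s,\nu)\in\mathbb R^{d},\qquad y=\beta^\top s,\qquad (s,\nu)\sim\mathcal N(0,I_{d}),\tag{1}$$

where $s\in\mathbb R^p$, $\nu\in\mathbb R^{d_0}$, and $d=p+d_0$. For $n$ training pairs, let $X$ have columns $x_i$, let $S$ have rows $s_i^\top$, and let $N$ have columns $\nu_i$. Put $W=N^\top N$. The label vector is $S\beta$, and $X^\top X=W+S\Gamma S^\top$.

A predictor $u\in\mathbb R^d$ has test risk and training loss

$$\mathcal E(u;\beta)=\mathbb E_{\rm test}(y-u^\top x)^2,\qquad L_{\rm train}(u;\beta)=\tfrac1n\|X^\top u-S\beta\|^2.$$

The zero predictor has training loss $L_0(\beta)=\|S\beta\|^2/n$.

A *span predictor* has the form $u=X\alpha$. With signal residual $r=\beta-\Gamma S^\top\alpha$, its error on a fresh pair is $r^\top s-(N\alpha)^\top\nu$. Its test risk and training residual are thus

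$$\mathcal E(u;\beta)=\|r\|^2+\alpha^\top W\alpha,\qquad X^\top u-S\beta=W\alpha-Sr.\tag{2}$$

In this section $1\le p\le n\le d_0$. Then $W\succ0$ almost surely, so a unique span predictor $u_*(\beta)$ minimizes test risk. Write

$$\tau=d_0/n,\qquad B(\beta)=\|\Gamma^{-1}\beta\|,$$

and let $a_n\ll b_n$ mean $a_n/b_n\to0$. All dimensions and strengths may depend on $n$.

**Theorem 1 (Accuracy in the span is attainable and forces misfit; BM, Theorem 1).** *Suppose*

$$n\to\infty,\qquad \frac pn\to0,\qquad \frac n{d_0}\to0,\qquad \frac{d_0}{\gamma_p^2}\ll n\ll\frac{d_0}{\gamma_1}.\tag{3}$$

*Then*

$$\sup_{\|\beta\|=1}\left|\frac{\mathcal E(u_*(\beta);\beta)}{\tau B(\beta)^2}-1\right|\xrightarrow{\mathbb P}0,\qquad \sup_{\|\beta\|=1}\left|\frac{L_{\rm train}(u_*(\beta);\beta)}{\tau^2B(\beta)^2}-1\right|\xrightarrow{\mathbb P}0.\tag{4}$$

*For each $g\in(0,1)$ there are also deterministic numbers $\epsilon_n(g)\to0$ such that the following holds on an event that depends only on $X$ and has probability tending to one. For every unit $\beta$ and every span predictor $u$ with $\mathcal E(u;\beta)\le g$,*

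$$\min\left\{L_{\rm train}(u;\beta),\frac{L_{\rm train}(u;\beta)}{L_0(\beta)}\right\}\ge[1-\epsilon_n(g)]\,(1-\sqrt g)^2(\tau/\gamma_1)^2.\tag{5}$$

Put $\delta=(p/n+n/d_0)^{1/4}\to0$, and discard the finitely many $n$ with $\delta\ge1$. Both parts of the proof are deterministic on the event

$$\|S^\top S/n-I_p\|_{\rm op}\le\delta,\qquad \|W/d_0-I_n\|_{\rm op}\le\delta.\tag{6}$$

This event depends only on $X$, and its probability tends to one by Lemma A.1.

**Proof of the best-span limits.** Set $z=\Gamma r$ and $b=\Gamma^{-1}\beta$. The gradient in $\alpha$ of the risk in (2) vanishes exactly when

$$W\alpha=Sz.\tag{7}$$

Multiply $\beta=r+\Gamma S^\top\alpha$ by $\Gamma^{-1}$ and use (7):

$$b=\Gamma^{-2}z+S^\top\alpha=\tau^{-1}Az,\qquad A:=\tau\Gamma^{-2}+\tau S^\top W^{-1}S\succ0.$$

Substituting (7) into both parts of (2) gives

$$\mathcal E(u_*;\beta)=z^\top(\Gamma^{-2}z+S^\top\alpha)=z^\top b,\qquad X^\top u_*-S\beta=S(I-\Gamma^{-1})z.$$

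Since $z=\tau A^{-1}b$, the unit vector $v=b/B(\beta)$ satisfies

$$\frac{\mathcal E(u_*;\beta)}{\tau B(\beta)^2}=v^\top A^{-1}v,\qquad \frac{L_{\rm train}(u_*;\beta)}{\tau^2B(\beta)^2}=\left\|\frac S{\sqrt n}(I-\Gamma^{-1})A^{-1}v\right\|^2.\tag{8}$$

By (3), $\tau/\gamma_p^2\to0$, and hence $1/\gamma_p\to0$ because $\tau\ge1$. By (6), the eigenvalues of $\tau S^\top W^{-1}S$ lie between $\frac{1-\delta}{1+\delta}$ and $\frac{1+\delta}{1-\delta}$. So $A$ and $I-\Gamma^{-1}$ are within a deterministic $o(1)$ of the identity in operator norm. Also, $S/\sqrt n$ preserves squared lengths up to a factor $1\pm\delta$. Both ratios in (8) therefore tend to one uniformly over unit $v$, which proves (4). □

**Proof of the converse.** Let $u=X\alpha$ have risk at most $g$, and let $m$ be the left side of (5). We have $L_{\rm train}=m\max\{1,L_0\}$ and $0<L_0\le1+\delta$, so

$$\|X^\top u\|\le\sqrt{nL_{\rm train}}+\sqrt{nL_0}\le\sqrt{(1+\delta)n}\,(\sqrt m+1).$$

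Now use $\|r\|\le\sqrt g$ and $X^\top X\succeq W\succeq(1-\delta)d_0I$:

$$1-\sqrt g\le\|\Gamma S^\top\alpha\|\le\gamma_1\sqrt{(1+\delta)n}\;\frac{\|X^\top u\|}{(1-\delta)d_0}\le\frac{1+\delta}{1-\delta}\,\frac{\gamma_1}{\tau}\,(\sqrt m+1).$$

Solving for $m$ gives (5) with

$$1-\epsilon_n(g)=\left(\max\left\{0,\ \frac{1-\delta}{1+\delta}-\frac{\gamma_1}{(1-\sqrt g)\tau}\right\}\right)^2.$$

This is deterministic and tends to one because $\gamma_1\ll\tau$. □

## 3 ONE EFFECTIVE DIMENSION DECIDES WHETHER AN SGD PASS LEARNS

Now let $p,d_0,n$ be arbitrary positive integers. One pass at a deterministic constant rate $\eta>0$ is

$$w_0=0,\qquad w_{t+1}=w_t+\eta(y_{t+1}-w_t^\top x_{t+1})x_{t+1},\qquad 0\le t<n.$$

BM state their result in terms of

$$R_{\rm wk}=\frac{n\gamma_p^2}{d_0},\qquad q_n=\frac{\operatorname{tr}\Gamma}{n\gamma_p},\qquad H_j=\sum_{i:\gamma_i\ge\gamma_j}\gamma_i.$$

We treat signal and nuisance coordinates together. List all the variances as $(\lambda_1,\dots,\lambda_d)=(\gamma_1,\dots,\gamma_p,1,\dots,1)$, and define the effective dimension seen from spike $j$ by

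$$K_j=\sum_{k=1}^d\min\left\{\frac{\lambda_k}{\gamma_j},\frac{\lambda_k^2}{\gamma_j^2}\right\}.$$

Then $K_j\ge H_j/\gamma_j$. When $\gamma_p>1$, the two ratios combine into

$$\xi_n:=K_p/n=q_n+R_{\rm wk}^{-1}.\tag{9}$$

**Theorem 2 (Constant-rate consistency; BM, Theorem 3, with a stronger floor).** *Along a family of problems (1), there exist deterministic rates $\eta_n>0$, independent of the target, with $\sup_{\|\beta\|=1}\mathbb E\mathcal E(w_n;\beta)\to0$ if and only if $R_{\rm wk}\to\infty$ and $q_n\to0$. Moreover, for all positive strengths, all $n$, and all $\eta>0$,*

$$\mathbb E\mathcal E(w_n;\beta)\ge\sum_{j=1}^p\beta_j^2\left(\frac{K_j}{K_j+2}\right)^{2n}\ge\sum_{j=1}^p\beta_j^2\left(\frac{H_j}{H_j+2\gamma_j}\right)^{2n}.\tag{10}$$

**Every coordinate obeys the same recurrence.** The error $h_t=w_t-(\Gamma^{-1/2}\beta,0)$ evolves by $h_{t+1}=h_t-\eta(x^\top h_t)x$, where $x=x_{t+1}$ is independent of $h_t$. It is a polynomial in Gaussian variables, so all its moments are finite. For fixed $h$, independence of the coordinates $x[k]$ and $\mathbb E\,x[k]^4=3\lambda_k^2$ give

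$$\mathbb E\big[x[k]\,x^\top h\big]=\lambda_kh[k],\qquad \mathbb E\big[x[k]^2(x^\top h)^2\big]=2\lambda_k^2h[k]^2+\lambda_k\sum_i\lambda_ih[i]^2.$$

Put $T_{t,k}=\lambda_k\mathbb E\,h_t[k]^2$ and $E_t=\sum_kT_{t,k}=\mathbb E\mathcal E(w_t;\beta)$. Squaring coordinate $k$ of the update yields

$$T_{t+1,k}=\rho_kT_{t,k}+\eta^2\lambda_k^2E_t,\qquad \rho_k=(1-\eta\lambda_k)^2+\eta^2\lambda_k^2.\tag{11}$$

Initially $T_{0,k}=\beta_k^2$ for $k\le p$, and $T_{0,k}=0$ for $k>p$.

**Why one potential gives the floor and both necessary conditions.** Recurrence (11) is linear in its initial values, so it suffices to prove (10) for a coordinate target $\beta=e_j$. Put

$$a=\eta\gamma_j,\qquad \ell_k=\lambda_k/\gamma_j,\qquad c_k=\min\{1,\ell_k\},\qquad K=K_j=\sum_kc_k\ell_k.$$

If $a<2/(K+2)$, then (11) gives $E_n\ge\rho_j^n\ge(1-a)^{2n}\ge(K/(K+2))^{2n}$.

If $a\ge2/(K+2)$, consider $\Phi_t=\sum_k(c_k/\ell_k)T_{t,k}$. It satisfies $\Phi_0=1$ and $\Phi_t\le E_t$. By (11),

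$$\Phi_{t+1}-\Phi_t=a\sum_k\big[a(K+2c_k\ell_k)-2c_k\big]T_{t,k}.$$

Since $\ell_k\ge c_k$, each bracket is at least

$$\frac{2(K+2c_k^2)}{K+2}-2c_k=\frac{2(1-c_k)(K-2c_k)}{K+2}.$$

This is zero if $c_k=1$. Otherwise $k\ne j$, and terms $j$ and $k$ of the sum defining $K$ give $K\ge1+c_k^2\ge2c_k$. So $\Phi_t$ is nondecreasing, and $E_n\ge1$.

The two cases prove the first inequality in (10), and $K_j\ge H_j/\gamma_j$ gives the second. At $\beta=e_p$, the floor is $(1+2/K_p)^{-2n}\ge e^{-4/\xi_n}$. Consistency therefore forces $\xi_n\to0$, which by (9) gives both conditions. □

**Why a small effective dimension suffices.** Suppose $\kappa:=\eta\operatorname{tr}\Gamma+n\eta^2d_0\le\frac12$. Then $\eta\lambda_k\le\eta\gamma_1\le\frac12$, so $0\le\rho_k\le1-\eta\lambda_k$ for every $k$. Let $\bar E=\max_{t\le n}E_t$. Unrolling (11) gives, for $t\le n$,

$$T_{t,k}\le\rho_k^tT_{0,k}+\eta^2\lambda_k^2\bar E\sum_{i<t}\rho_k^i\le\rho_k^tT_{0,k}+\bar E\min\{\eta\lambda_k,\ n\eta^2\lambda_k^2\}.$$

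Sum over $k$, using the first entry of the minimum for signal coordinates and the second for nuisance coordinates. This gives $E_t\le e^{-t\eta\gamma_p}+\kappa\bar E$. Hence $\bar E\le2$, and every unit target satisfies

$$E_n\le e^{-n\eta\gamma_p}+2\kappa.$$

If $\xi_n\to0$, take $\theta=\log(1/\xi_n)$ and $\eta_n=\theta/(n\gamma_p)$ for large $n$. Eventually $\theta\ge1$, so $\kappa=\theta q_n+\theta^2/R_{\rm wk}\le\theta^2\xi_n\to0$. Thus $E_n\le\xi_n+2\xi_n\log^2(1/\xi_n)\to0$, uniformly over unit targets. □

## GUIDE TO THE PROOFS

Only the probability of (6) remains to be proved. Table 1 matches each argument above with the steps of BM that it replaces.

Table 1: What each argument replaces.

| Conclusion | Steps in BM | Argument here |
|---|---|---|
| Best-span test risk | Constrained minimization, a second minimization, and relative matrix bounds (Appendices A.2–A.3) | First identity in (8) |
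| Best-span training loss | Target-dependent converse, two correction estimates, and a separate upper bound (Appendices A.1, A.3) | Second identity in (8) |
| Converse | Cancellation bound, then separate raw and normalized bounds (Section 2, Appendix A.1) | The same idea in one chain |
| SGD floor and necessity | Signal potential, mean recursion, comparison with smaller problems, and a subsequence argument (Section 4, Appendices D.1, D.3) | The potential $\Phi_t$ |
| SGD sufficiency | Coupled signal and nuisance maxima with an exponential growth factor (Appendix D.2) | One maximum $\bar E$ |

## A TALL GAUSSIAN MATRICES NEARLY PRESERVE LENGTH

This is the textbook net argument (Vershynin, 2018, Chapter 4). BM cite a sharper singular-value bound for the same purpose, and their theorem does not need the extra sharpness.

**Lemma A.1 (Gram concentration).** *If $Z$ is an $m\times k$ matrix of independent standard Gaussians and $0<\delta\le1$, then*

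$$\mathbb P\{\|Z^\top Z/m-I_k\|_{\rm op}>\delta\}\le2\cdot9^ke^{-m\delta^2/32}.$$

*Proof.* Let $D=Z^\top Z/m-I_k$, and let $\mathcal V$ be a maximal $\frac14$-separated subset of the unit sphere. The open balls of radius $\frac18$ around its points are disjoint and lie in a ball of radius $\frac98$, so $|\mathcal V|\le9^k$. Every unit $v'$ is within $\frac14$ of some $v\in\mathcal V$, and then $|v'^\top Dv'-v^\top Dv|\le\frac12\|D\|_{\rm op}$. Hence $\|D\|_{\rm op}\le2\max_{v\in\mathcal V}|v^\top Dv|$.

For fixed unit $v$, the variable $m\,v^\top Dv$ is a sum of $m$ independent copies of $\zeta^2-1$, with $\zeta\sim\mathcal N(0,1)$. For $|t|\le\frac14$,

$$\log\mathbb Ee^{t(\zeta^2-1)}=-t-\tfrac12\log(1-2t)\le\frac{t^2}{1-2|t|}\le2t^2.$$

Chernoff's bound at $t=\pm\delta/8$ gives $\mathbb P\{|v^\top Dv|>\delta/2\}\le2e^{-m\delta^2/32}$. A union bound over $\mathcal V$ finishes the proof. □

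Apply the lemma to $S$ with $(m,k)=(n,p)$ and to $N$ with $(m,k)=(d_0,n)$. In both cases the $\delta$ of Section 2 satisfies $m\ge k/\delta^4$. Each inequality in (6) therefore fails with probability at most $2\big(9e^{-1/(32\delta^2)}\big)^k$, which tends to zero because $k\ge1$ and $\delta\to0$.

## B RELATIONS TO EARLIER PROOFS

**Span geometry.** The model and both theorem statements are BM's, apart from the floor involving $K_j$. Theirs are the only earlier proofs we know for unequal spikes. Our converse streamlines their argument and keeps its idea. The main simplification is in the proof of (4).

The risk formula in (8) is equivalent to BM's equation (A.12). They also record the normal equations for numerical use in their Appendix F.6, and use a similar elimination for the interpolator in their Appendix F.1. Such eliminations are standard in ridge analysis (Tsigler & Bartlett, 2023). The step added here is to substitute (7) into the training residual.

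**The stylized model.** Taking $n=p=1$, $S=1$, and $W=d_0$ in (8) gives test risk $d_0/(\gamma^2+d_0)$ and training loss $[d_0(\gamma-1)/(\gamma^2+d_0)]^2$. These are the one-sample formulas of Ranade & Sahai (2026, Section 2), so (8) is their matrix extension. That paper also announces a same-distribution companion, which we have not been able to consult.

**SGD dynamics.** Recurrence (11) is classical (Feuer & Weinstein, 1985; Bordelon & Pehlevan, 2022), and Valeyre (2026) gives the same coordinatewise derivation. Our upper bound is a finite-horizon use of the familiar Volterra-equation method (Varre et al., 2021; Paquette et al., 2021).

The split into small and large rates comes from BM, whose potential is the squared error in the signal coefficients. Ours equals $\sum_k\min\{\lambda_k,\gamma_j\}\,\mathbb E\,h_t[k]^2$, so it also counts the weaker coordinates, at reduced weight. Clipped norms of this kind, and effective dimensions with a squared tail, appear in the bounds of Zou et al. (2023). Using the clipped norm as a nondecreasing potential is what removes the separate proof that $R_{\rm wk}\to\infty$.
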